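# Linearized Proximal Algorithms with One Linear Solve per Iteration: Local Convergence Rates under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized proximal algorithm (LPA) for convex composite optimization solves a convex program at every iteration. For systems of inequalities, Hu, Li and Yang replaced this program by a single Newton step and left open whether the resulting method converges linearly. We show that it can converge sublinearly, even under the Robinson constraint qualification, and that it is locally linearly convergent if an error bound holds on every face. Our main result is that a differently chosen linear system gives a quadratic rate. Consider an inclusion $F(x)\in C$, with $F$ of class $C^{1,1}$ and $C$ a closed convex set with a known finite stratification, such as an orthant or the semidefinite cone. A safeguarded LPA that solves one linear system per iteration converges locally and Q-quadratically, and the local error bound is its only regularity assumption. The safeguard consists of subgradient steps and is called only finitely often. For an arbitrary convex outer function, a variant based on one orthogonalization per iteration converges locally and Q-superlinearly, provided that the optimal value is known and the composite function has weak sharp minima.

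**Key words.** Convex composite optimization, linearized proximal algorithm, error bound, quadratic convergence, semismooth Newton method, feasibility problem

**AMS subject classifications.** Primary, 65K05, 49M15; Secondary, 90C26, 90C33

## 1. Introduction

This paper concerns the convex composite problem

$$\min_{x\in\mathbb R^n} h(F(x)), \tag{1.1}$$

in which $h:\mathbb R^m\to\mathbb R$ is convex and $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$, and the closely related inclusion

$$F(x)\in C. \tag{1.2}$$

The two are linked by taking $C=\arg\min h$ or $h=\operatorname{dist}(\cdot,C)$.

Burke and Ferris [3] proved quadratic convergence of the Gauss–Newton method for (1.1) when $h$ has weak sharp minima and (1.2) is regular. The linearized proximal algorithm (LPA) [12, 15] takes as its step the minimizer of

$$h\big(F(x_k)+F'(x_k)d\big)+\frac1{2v_k}\|d\|^2 . \tag{1.3}$$

Hu, Li and Yang [12] showed that it converges locally with R-order $2/p$ if $h$ has weak sharp minima of order $p\in[1,2]$ and (1.2) is quasi-regular. For $p=2$ the stepsizes must be large.

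The cost of these methods lies in their subproblems. In the experiments of [12] on inequalities $F(x)\le0$, the quadratically convergent LPA was far slower than the following method, which performs one semismooth Newton step on (1.3) with $h=\frac12\operatorname{dist}^2(\cdot,\mathbb R^m_-)$.

**Algorithm 1.1** ([12, Algorithm 4.3]). Choose $x_0$, $d_{-1}$ and stepsizes $v_k>0$. At iteration $k$, put

$$I_k:=\{i: F_i(x_k)+F_i'(x_k)d_{k-1}>0\},$$

let $d_k$ minimize $v_k\|F_{I_k}(x_k)+F'_{I_k}(x_k)d\|^2+\|d\|^2$, and set $x_{k+1}=x_k+d_k$.

Here the Newton step is written in least squares form, with the Newton matrix evaluated at the point $d_{k-1}$ from which the step starts. In [12, Remark 4.1(b)], linear convergence of this method is reported from experiments and left unproved. Behind this lies a broader question: *can the quadratic rate be kept if each iteration solves only one linear system, without strengthening the regularity assumption?*

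For smooth equations the Levenberg–Marquardt method does this under a local error bound [8, 21]. With inequalities, the known methods give up either the cost or the generality. The constrained Levenberg–Marquardt method [13] and the LP-Newton method [6, 9] are quadratically convergent under error bounds, but solve a quadratic or linear program at each step. Recent proximal Newton methods for degenerate problems [14] also rely on an inner solver. The projected Levenberg–Marquardt method [13] needs one linear system, but its quadratic rate requires the constraints to be locally redundant; under weaker error bounds it is known to be R-linear [1]. See [10] for a survey. Newton methods on an active manifold [16] assume nondegeneracy.

For general nonsmooth functions, the closest result is that of Charisopoulos and Davis [5], who obtain superlinear convergence from linear equations built out of subgradients. They require semismoothness to hold uniformly along the solution set, which already fails for $\max\{x,0\}$ at the origin. Pang [19] obtains multistep superlinear convergence for intersections of general convex sets by solving quadratic programs.

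We answer both questions. All the convergence results below are local.

1. If $F\in C^{1,1}$, $C$ is convex with a known finite stratification, and (1.2) has a local error bound, then one linear system per iteration gives Q-quadratic convergence (Theorem 3.2). A safeguard made of subgradient steps is called finitely often. The error bound is strictly weaker than quasi-regularity, and solutions need not be isolated. The result extends to complementarity systems (Corollary 4.5).
2. For every convex $h$, if the optimal value is known and $h\circ F$ has local weak sharp minima, then one Gram–Schmidt process and a bounded number of subgradient evaluations per iteration give Q-superlinear convergence (Theorem 3.3).
3. Algorithm 1.1 can converge sublinearly under the hypotheses of [12, Theorem 4.3], which give linear convergence when the subproblems are solved accurately (Theorem 4.1). It does converge linearly under an error bound on every face, for stepsizes in any compact subset of $(0,\infty)$ (Theorem 4.2).
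4. For $m$ inequalities of class $C^{1,1}$ with an error bound, suppose that an upper bound $M$ on the problem constants is known. Then a variant using one singular value decomposition per iteration contracts the residual quadratically at all but $O(m\log(2mM))$ iterations (Theorem 4.4).

The difficulty is that the constraints active at a reference solution, treated as equations, need not have an error bound. We therefore analyze the step at the unknown limit of the iterates. The acceptance test is designed so that rejecting a step forces this limit to be close to the current point. That in turn shows that the step would have passed the test.

Section 2 develops the acceptance test. Section 3 contains the two general algorithms, and section 4 treats feasibility problems.

## 2. Notation and Preliminary Results

Norms are Euclidean, $\mathbf B(x,\delta)$ is the open ball, and $y_+$ is the componentwise positive part of $y$. A map is $C^{1,1}$ if its derivative is Lipschitz continuous. We assume that the optimal value $f^*$ of (1.1) is known; in the setting of [12] it is $\min h$. Put

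$$f:=h\circ F-f^*,\qquad X:=\{x:f(x)=0\},$$

and fix $\bar x\in X$. For the inclusion (1.2) we take $f=\operatorname{dist}(F(\cdot),C)$, and in that case we allow any closed set $C$.

**Definition 2.1.** The *error bound* holds at $\bar x$ with constant $\beta>0$ if

$$\operatorname{dist}(x,X)\le\beta f(x)\quad\text{for all $x$ near }\bar x. \tag{2.1}$$

In other words, $X$ is a set of local weak sharp minima of $f$. Recall from [12] that $\bar x$ is *quasi-regular* for (1.2) if there is $\beta>0$ such that every $x$ near $\bar x$ admits $d$ with $F(x)+F'(x)d\in C$ and $\|d\|\le\beta\operatorname{dist}(F(x),C)$.

**Lemma 2.2.** *The error bound holds at every quasi-regular solution of (1.2). The converse is false.*

*Proof.* For $x$ near $\bar x$ and $d$ as above, continuity of $F'$ gives
$$f(x+d)\le\|F(x+d)-F(x)-F'(x)d\|\le f(x)/2 .$$
Iterating from a smaller neighborhood produces a solution within distance $2\beta f(x)$ of $x$. For $F(x)=(x,x+x^2)$ and $C=\{0\}$, the error bound holds at $0$, while the linearized inclusion has no solution for any $x\ne0$. □

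Our safeguard only has to reduce the residual by a fixed factor.

**Definition 2.3.** A map $\mathcal R$ is a *recovery map* with constant $a$ if, for all $x\notin X$ near $\bar x$,

$$f(\mathcal R(x))\le f(x)/4,\qquad\|\mathcal R(x)-x\|\le af(x).$$

Part (i) below is a version of Polyak's subgradient method [20].

**Lemma 2.4.** *Assume (2.1) and write $r=f(x)>0$. Each of the following is a recovery map with constant $2\beta$.*

(i) *Let $h$ be convex. Starting from $y=x$, repeat*
$$y\leftarrow y-\frac{r}{8}\frac{\xi}{\|\xi\|^2},\qquad\xi\in F'(y)^\top\partial h(F(y)),$$
*until $f(y)\le r/4$, and return $y$. This takes at most $64\beta^2K^2$ steps, where $K$ bounds $\|\xi\|$ near $\bar x$.*

(ii) *For (1.2) with $C$ closed, return $x+d$, where $d$ is a shortest vector with $\operatorname{dist}(F(x)+F'(x)d,C)\le r/8$.*

*Proof.* Take $z\in X$ with $\|x-z\|\le\beta r$.

(i) By convexity of $h$ and continuity of $F'$, in a small neighborhood of $\bar x$ we have
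$$0=f(z)\ge f(y)+\langle\xi,z-y\rangle-\|z-y\|/(8\beta).$$
If $\|y-z\|\le\beta r$ and $f(y)>r/4$, this gives $\langle\xi,y-z\rangle>r/8$. Thus $\xi\neq0$, and the step decreases $\|y-z\|^2$ by at least $r^2/(64K^2)$. The bounds on the number of steps and on $\|y-x\|$ follow by induction.

(ii) Near $\bar x$, the linearization error of $F$ over distances up to $\beta r$ is at most $r/8$. Hence $z-x$ is admissible, so $\|d\|\le\beta r$ and $f(x+d)\le r/4$. □

The acceptance test for a move from $y$ to $y^+$ is

$$\|y^+-y\|\le M\big(f(y)-2f(y^+)\big). \tag{2.2}$$

Without the factor 2, this is the inequality in Caristi's fixed point theorem [4].

**Definition 2.5.** A sequence $\{y_i\}$, accompanied by a parameter $M$ with initial value $M_0>0$, is *safeguarded* if each move is of one of two kinds:

- a *tested step*, which satisfies (2.2) and leaves $M$ unchanged;
- a *recovery step* $y_{i+1}=\mathcal R(y_i)$, after which $M$ is doubled as often as necessary (possibly not at all) to obtain $\|y_{i+1}-y_i\|\le Mf(y_i)/4$.

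The sequence, and every algorithm below, stops on reaching a point of $X$.

**Lemma 2.6.** *Let $\mathcal R$ be a recovery map with constant $a$ on $\mathbf B(\bar x,\delta)$, and put $\bar M:=\max\{M_0,8a\}$. Suppose that $\|y_0-\bar x\|+\bar Mf(y_0)<\delta$. Then a safeguarded sequence starting at $y_0$ is well defined, satisfies $f(y_{i+1})\le f(y_i)/2$, and stops at or converges to some $x^*\in X$. The parameter $M$ changes finitely often. After its last change,*

$$\|y_i-x^*\|\le M\big(f(y_i)-f(y_{i+1})\big)\le Mf(y_i), \tag{2.3}$$

$$\|y_i-x^*\|\le Mf(y_i)/2\quad\text{if the move from $y_i$ is a recovery step.} \tag{2.4}$$

*Proof.* Write $r_i=f(y_i)$. While the sequence is in the ball, $M$ is doubled only when $M<4a$, so $M\le\bar M$. A recovery step satisfies (2.2) with the updated $M$. Every move therefore has $r_{i+1}\le r_i/2$ and length at most $\bar M(r_i-r_{i+1})$. By induction the sequence stays in the ball. It has finite length, and its limit lies in $X$.

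Once $M$ is constant, summing (2.2) gives
$$\|y_i-x^*\|\le M\sum_{l\ge i}(r_l-2r_{l+1})=M\Big(r_i-\sum_{l>i}r_l\Big),$$
which implies (2.3). For a recovery step, $\|y_i-x^*\|\le Mr_i/4+Mr_{i+1}\le Mr_i/2$. □

Since $f$ is locally Lipschitz, (2.3) shows that $f(y_i)$ and $\|y_i-x^*\|$ are of the same order. Rates for the residuals are thus rates for the iterates.

The last lemma is the semismoothness of convex functions [17], in the form that we need. Its second assertion uses the condition

$$h(y^*+w)=h(y^*)+h'(y^*;w)+O(\|w\|^2)\quad\text{as }w\to0. \tag{2.5}$$

This holds at every point for polyhedral functions, finite maxima of $C^{1,1}$ functions, the Euclidean norm and the largest eigenvalue.

**Lemma 2.7.** *Let $h$ be convex and fix $y^*$. Uniformly in $\zeta\in\partial h(y)$,*
$$0\le h(y^*)-h(y)-\langle\zeta,y^*-y\rangle=o(\|y-y^*\|).$$
*Under (2.5), the right-hand side is $O(\|y-y^*\|^2)$.*

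*Proof.* The lower bound is the subgradient inequality. Put $w=y-y^*$. Since $\langle\zeta,w\rangle\le h(y^*+2w)-h(y)$, the quantity is at most $h(y^*)-2h(y^*+w)+h(y^*+2w)$. Insert the expansion $h(y^*+w)=h(y^*)+h'(y^*;w)+o(\|w\|)$, valid for every finite convex function, or the expansion (2.5). The directional derivatives cancel by positive homogeneity. □

## 3. Algorithms with One Linear Solve and Convergence Analysis

### 3.1. One linear system per iteration

In this subsection $f=\operatorname{dist}(F(\cdot),C)$.

**Definition 3.1.** A *stratification* of a closed set $C$ is a finite partition into embedded $C^2$ submanifolds, called strata, such that for each stratum $S$ the set $\overline S\setminus S$ is covered by strata of smaller dimension.

A polyhedron is stratified by its relatively open faces, and the semidefinite cone by rank. Every closed semialgebraic set has a stratification [2, Section 9.1].

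**Algorithm 3.1.** Choose $x_0$ with $f(x_0)\le1$, a number $M>0$ and a recovery map $\mathcal R$. At iteration $k$, put $r_k=f(x_k)$ and $J_k=F'(x_k)$.

1. Among the strata within distance $\sqrt{r_k}$ of $F(x_k)$, choose one of least dimension, $S_k$. Let $p_k$ be a point of $S_k$ nearest to $F(x_k)$, and let $\Pi_k$ be the orthogonal projector onto the normal space of $S_k$ at $p_k$.
2. Solve
$$\big(J_k^\top\Pi_kJ_k+r_kI\big)d_k=-J_k^\top\Pi_k\big(F(x_k)-p_k\big). \tag{3.1}$$
3. If the move from $x_k$ to $x_k+d_k$ satisfies (2.2), set $x_{k+1}=x_k+d_k$. Otherwise take a recovery step from $x_k$.

The point $p_k$ exists, because a nearest point in $\overline{S_k}\setminus S_k$ would contradict the choice of $S_k$. The vector $d_k$ is the LPA step (1.3) with $v_k=1/r_k$, taking for $h$ half the squared distance to the affine tangent space of $S_k$ at $p_k$. The square root threshold comes from active set identification [7], and the splitting of singular values in the next proof follows Fan and Yuan [8].

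**Theorem 3.2.** *Let $C$ be a closed set with a stratification, let $F$ be $C^{1,1}$ near $\bar x$, and assume the error bound (2.1). Let $\mathcal R$ be any recovery map; for convex $C$ one may use Lemma 2.4(i). For every initial $M>0$ there is a neighborhood of $\bar x$ from which Algorithm 3.1 either stops at a solution or converges to some $x^*\in X$. In the latter case it takes only finitely many recovery steps, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}<\infty .$$

*Proof.* The sequence is safeguarded, so Lemma 2.6 applies, with a ball on which $F$ is $C^{1,1}$. Suppose that the sequence is infinite, and consider large $k$, for which $M$ is constant. Write
$$r=r_k,\qquad u=x_k-x^*,\qquad y^*=F(x^*).$$
By (2.3), $\|u\|\le Mr$. The constants in the $O$-terms below do not depend on $k$.

We first identify $S_k$. Let $S$ be the stratum containing $y^*$. Since $\|F(x_k)-y^*\|=O(r)$, it is eventually within distance $\sqrt r$ of $F(x_k)$. A stratum whose closure misses $y^*$ is eventually farther away than $\sqrt r$. Any other stratum whose closure contains $y^*$ has larger dimension than $S$. Hence $S_k=S$ for large $k$, and $\|p_k-y^*\|\le2\|F(x_k)-y^*\|=O(r)$.

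Let $\Pi(p)$ be the normal projector of $S$ at $p$. Writing $S$ near $y^*$ as the graph of a $C^2$ map gives a constant $c$ such that, for $p\in S$ and $w\in\mathbb R^m$ both near $y^*$,

$$\|\Pi(p)-\Pi(y^*)\|\le c\|p-y^*\|,\qquad\|\Pi(p)(y^*-p)\|\le c\|p-y^*\|^2, \tag{3.2}$$

$$\operatorname{dist}(w,S)\le\|\Pi(p)(w-p)\|+c\|w-p\|^2. \tag{3.3}$$

Next we estimate the trial step. Put $A=\Pi_kJ_k$ and $b=\Pi_k(F(x_k)-p_k)$. From $y^*=F(x_k)-J_ku+O(r^2)$ and (3.2),
$$b=Au+e,\qquad\|e\|=O(r^2).$$
Moreover, $A$ differs by $O(r)$ from the fixed matrix $\Pi(y^*)F'(x^*)$. Each singular value $s$ of $A$ is therefore either bounded below by a fixed positive number or is $O(r)$. In both cases

$$\frac{s}{s^2+r}=O(1). \tag{3.4}$$

Equation (3.1) yields
$$d_k=-(A^\top A+rI)^{-1}A^\top(Au+e),\qquad b+Ad_k=r(AA^\top+rI)^{-1}(Au+e).$$
The matrices $(A^\top A+rI)^{-1}A^\top A$ and $r(AA^\top+rI)^{-1}$ have norm at most one. By (3.4), the matrix $(A^\top A+rI)^{-1}A^\top$ and its transpose $(AA^\top+rI)^{-1}A$ are bounded. Consequently

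$$\|d_k\|\le\|u\|+O(r^2),\qquad\|b+Ad_k\|=O(r^2). \tag{3.5}$$

For $w=F(x_k+d_k)$ we now have $\|w-p_k\|=O(r)$ and $\Pi_k(w-p_k)=b+Ad_k+O(r^2)$. Since $S\subseteq C$, (3.3) gives

$$f(x_k+d_k)=O(r^2). \tag{3.6}$$

Estimates (3.5) and (3.6) hold whether or not the trial step is accepted. Suppose that it is rejected. The move from $x_k$ is then a recovery step, and (2.4) gives $\|u\|\le Mr/2$. Hence
$$\|d_k\|\le\tfrac12Mr+O(r^2),\qquad M\big(r-2f(x_k+d_k)\big)\ge Mr-O(r^2).$$
For large $k$ these inequalities imply (2.2), a contradiction.

Thus all trial steps are eventually accepted. By (2.3), (3.6) and the Lipschitz continuity of $f$,
$$\|x_{k+1}-x^*\|\le Mr_{k+1}=O(r_k^2)=O(\|x_k-x^*\|^2).\qquad□$$

**Remark 3.1.**

(a) The proof uses no error bound, constant rank or transversality for the system $F(x)\in S$. It only uses that $x^*$ solves this system.

(b) The quadratic constant and the index of the last recovery step may depend on the sequence. Theorem 4.4 gives uniform bounds for inequalities.

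(c) Step 1 is a sorting operation for an orthant, and an eigenvalue decomposition for the semidefinite cone. In the latter case $\Pi_kW=UU^\top WUU^\top$, where the columns of $U$ form an orthonormal basis of $\ker p_k$. For a general semialgebraic set, Step 1 can be expensive.

### 3.2. Arbitrary convex outer functions

We now let $h$ be any convex function, accessed only through its values and subgradients. The linear equations are generated one at a time from cutting planes of the linearized problem, as in the PolyakBundle procedure of [5]. The acceptance test is what removes the uniform semismoothness assumed there.

**Algorithm 3.2.** Choose $x_0$ and $M>0$, and use the recovery map of Lemma 2.4(i). At iteration $k$, put
$$x=x_k,\qquad J=F'(x),\qquad\varphi(d)=h(F(x)+Jd)-f^*.$$
Set $d_0=0$ and initialize the *incumbent* $y=x$. For $j=0,\dots,n-1$ do the following.

1. Choose $a_j\in J^\top\partial h(F(x)+Jd_j)$, and let $b_j$ be its component orthogonal to $b_0,\dots,b_{j-1}$. If $b_j=0$, leave the loop.
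2. Put $d_{j+1}=d_j-\varphi(d_j)b_j/\|b_j\|^2$ and $w=x+d_{j+1}$.
3. If $f(w)\le f(y)/8$, apply the test (2.2) to the move from $y$ to $w$. If it holds, replace $y$ by $w$. If it fails, update $y$ by a recovery step and leave the loop.

If $y$ is still $x$ after the loop, update it by a recovery step. Set $x_{k+1}=y$.

An iteration costs one Gram–Schmidt process, at most $n$ subgradients of $h$, $O(n)$ function values, and at most one recovery step.

**Theorem 3.3.** *Let $h$ be convex, let $F$ be $C^1$, let $f^*$ be known, and assume (2.1). For every initial $M>0$ there is a neighborhood of $\bar x$ from which Algorithm 3.2 either stops at a solution or converges Q-superlinearly to some $x^*\in X$. The convergence is Q-quadratic if $F$ is $C^{1,1}$ near $x^*$ and (2.5) holds at $y^*=F(x^*)$.*

*Proof.* The successive incumbents form a safeguarded sequence, and every iteration contains at least one move. Lemma 2.6 gives convergence. Suppose that the sequence is infinite, and consider large $k$, for which $M$ is constant. Put $r_k=f(x_k)$ and $u=x^*-x_k$, so that $\|u\|\le Mr_k$.

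Let $\varepsilon=\varepsilon_k$ be the supremum of
$$|\varphi(d)-f(x+d)|+|\varphi(d)+\langle a,u-d\rangle|$$
over $\|d\|\le2Mr_k$ and $a\in J^\top\partial h(F(x)+Jd)$. Let $K$ bound these vectors $a$, uniformly in $k$. With $z=F(x)+Jd$ and $a=J^\top\zeta$,
$$\varphi(d)+\langle a,u-d\rangle=\big[h(z)+\langle\zeta,y^*-z\rangle-h(y^*)\big]+\langle\zeta,F(x)+Ju-y^*\rangle .$$
Since $\|z-y^*\|=O(r_k)$, Lemma 2.7 and the smoothness of $F$ give $\varepsilon_k=o(r_k)$. Under the additional assumptions they give $\varepsilon_k=O(r_k^2)$. It therefore suffices to prove

$$r_{k+1}\le\Gamma\varepsilon_k, \tag{3.7}$$

where
$$c_0=0,\qquad c_{j+1}=c_j+18M(1+Kc_j),\qquad\Gamma=\max\{16(2+Kc_n),\ 8c_n/M\}.$$

Assume that (3.7) fails. Then every incumbent $y$ of iteration $k$ satisfies

$$f(y)>\Gamma\varepsilon,\qquad c_n\varepsilon\le Mf(y)/8. \tag{3.8}$$

Let $P_j$ be the orthogonal projector onto $\operatorname{span}\{b_0,\dots,b_{j-1}\}$; this space contains $d_0,\dots,d_j$. We show by induction on $j=0,\dots,n$ that $d_j$ is produced and processed with no recovery step, and that

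$$\|d_j-P_ju\|\le c_j\varepsilon,\qquad\|u-d_j\|\le9Mf(x+d_j),\qquad f(x+d_j)>\Gamma\varepsilon/8. \tag{3.9}$$

This is clear for $j=0$. Suppose that it holds for $j$; if $j=n$, define $a_n$ and $b_n$ as in Step 1. By (3.8), $\|d_j\|\le\|u\|+c_n\varepsilon\le2Mr_k$. The identity
$$\langle a_j,u-d_j\rangle=\langle a_j,P_ju-d_j\rangle+\langle b_j,u\rangle$$
then gives

$$|\varphi(d_j)+\langle b_j,u\rangle|\le(1+Kc_j)\varepsilon. \tag{3.10}$$

As $\langle b_j,u\rangle=\langle b_j,u-d_j\rangle$, we obtain
$$f(x+d_j)\le(2+Kc_j)\varepsilon+9M\|b_j\|f(x+d_j).$$
The first term on the right is at most $f(x+d_j)/2$, by (3.9) and the choice of $\Gamma$. Therefore

$$\|b_j\|\ge1/(18M). \tag{3.11}$$

If $j<n$, the vector $d_{j+1}$ is thus defined, and
$$d_{j+1}-P_{j+1}u=d_j-P_ju-\big(\varphi(d_j)+\langle b_j,u\rangle\big)b_j/\|b_j\|^2 .$$
With (3.10) and (3.11), this proves the first inequality of (3.9) for $j+1$.

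Let $y=x+d_i$, with $i\le j$, be the incumbent, and let $w=x+d_{j+1}$. The vectors $P_{j+1}u-d_i$ and $u-P_{j+1}u$ are orthogonal, and their sum is $x^*-y$. Hence, by (3.8),

$$\max\{\|w-y\|,\ \|x^*-w\|\}\le\|x^*-y\|+Mf(y)/8. \tag{3.12}$$

If $f(w)>f(y)/8$, then (2.3) and (3.12) give $\|x^*-w\|\le\frac98Mf(y)\le9Mf(w)$, and (3.9) follows.

If $f(w)\le f(y)/8$, the test is applied. Were it to fail, the move from $y$ would be a recovery step, and (2.4) and (3.12) would give
$$\|w-y\|\le\tfrac58Mf(y)\le M\big(f(y)-2f(w)\big),$$
so the test would hold after all. Thus $w$ becomes the incumbent, and (3.9) follows from (2.3) and (3.8).

The induction is complete. By (3.11), $b_0,\dots,b_n$ are nonzero and mutually orthogonal in $\mathbb R^n$, which is impossible. This proves (3.7). □

Lemma 2.2 gives the following comparison with [12, Corollary 3.3]. The order $p$ of the weak sharp minima plays no role, because we work with the distance to $C$.

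**Corollary 3.4.** *Let $C$ be closed and convex, and let $\bar x$ be a quasi-regular solution of (1.2). From all points near $\bar x$, Algorithm 3.2 with $h=\operatorname{dist}(\cdot,C)$ stops at a solution or converges Q-superlinearly to one, accessing $C$ only through projections. If $C$ has a stratification and $F$ is $C^{1,1}$ near $\bar x$, the same holds for Algorithm 3.1 with a Q-quadratic rate.*

## 4. Application to Feasibility Problem

We turn to the system

$$g_i(x)\le0,\qquad i=1,\dots,m. \tag{4.1}$$

Here $F=g$, $C=\mathbb R^m_-$ and $f(x)=\|g(x)_+\|$. We first settle the question about Algorithm 1.1.

The linear convergence theorem [12, Theorem 4.3] assumes that $g$ is $C^{1,1}$, that the Robinson condition $\operatorname{im}g'(\bar x)+\mathbb R^m_+=\mathbb R^m$ holds, and that $v>32\bar\beta^2$, where
$$\bar\beta=\sup_{\|y\|\le1}\ \inf\{\|d\|:g'(\bar x)d\le y\}.$$
These assumptions do not suffice when only one Newton step is taken.

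**Theorem 4.1.** *For $x=(p,q,t)\in\mathbb R^3$, consider the four convex quadratic inequalities*

$$g_{\sigma,c}(x):=c(\sigma p+t^2)-q\le0,\qquad\sigma\in\{-1,1\},\quad c\in\{4,40\}. \tag{4.2}$$

*The Robinson condition holds at $\bar x=0$, and $32\bar\beta^2\ge8$. Every neighborhood of $(0,0)$ contains a nonempty open set of initial pairs $(x_0,d_{-1})$ from which Algorithm 1.1, with any stepsizes $v_k\ge8$, satisfies*
$$\|x_k\|=\Theta(k^{-1/2}),\qquad f(x_k)=\Theta(k^{-1}).$$

*Proof.* All components of $g'(0)(0,1,0)^\top$ equal $-1$, which gives the Robinson condition. If $g'(0)d\le-\frac12(1,1,1,1)^\top$, averaging over $\sigma$ shows that the second component of $d$ is at least $1/2$. Thus $\bar\beta\ge1/2$.

Say that iteration $k$ has *type* $\sigma$ if $I_k=\{(\sigma,4),(\sigma,40)\}$ and $x_k=(p,q,t)$ satisfies

$$0<t\le0.01,\qquad|\sigma p-t^2|\le t^2/2,\qquad|q|\le t^2/2. \tag{4.3}$$

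For $0<t<0.01$, the pair $x_0=(t^2,0,t)$, $d_{-1}=(2t^2,0,0)$ and all sufficiently close pairs give type $1$. We claim that type $\sigma$ is followed by type $-\sigma$, and that the new point $(p_+,q_+,t_+)$ satisfies

$$t-6t^3\le t_+\le t-2t^3. \tag{4.4}$$

Write $d_k=(\Delta p,\Delta q,\Delta t)$ and put
$$u=\sigma p+t^2,\qquad\Delta u=\sigma\Delta p+2t\Delta t,\qquad\tilde u=u+\Delta u,\qquad\gamma=1+4t^2 .$$
The selected linearized constraints equal $c\tilde u-q_+$. For given $\Delta u$, the shortest choice of $(\Delta p,\Delta t)$ is $(\sigma,2t)\Delta u/\gamma$, whose squared norm is $\Delta u^2/\gamma$. The optimality condition for $d_k$ is therefore
$$(v_kG+D)\begin{pmatrix}\tilde u\\q_+\end{pmatrix}=D\begin{pmatrix}u\\q\end{pmatrix},\qquad G=\begin{pmatrix}1616&-44\\-44&2\end{pmatrix},\quad D=\begin{pmatrix}1/\gamma&0\\0&1\end{pmatrix}.$$

The least eigenvalue of $G$ is at least $\det G/\operatorname{tr}G=1296/1618>0.8$, so that of $v_kG+D$ exceeds $7$. By (4.3), $1.5t^2\le u\le2.5t^2$ and $\|(u,q)\|\le2.55t^2$. It follows that
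$$|\tilde u|,\ |q_+|\le0.37t^2,\qquad-2.87t^2\le\Delta u\le-1.13t^2 .$$
Since $\Delta t=2t\Delta u/\gamma$, we get (4.4). In particular $\Delta t^2\le10^{-6}t^2$ and $t_+^2\ge0.99t^2$. The identity $\sigma p_++t_+^2=\tilde u+\Delta t^2$ now gives (4.3) at the new point, with $-\sigma$ in place of $\sigma$.

It remains to find $I_{k+1}$. The value tested for the constraint $(\tau,c)$ is $c\mu_\tau-(2q_+-q)$, where
$$\mu_\tau=\tau(p_++\Delta p)+t_+^2+2t_+\Delta t .$$
We have
$$\mu_\sigma=2\tilde u-u+3\Delta t^2\le-0.75t^2,\qquad\mu_\sigma+\mu_{-\sigma}=2t_+(t_++2\Delta t)>0,$$
so $\mu_{-\sigma}>0.75t^2$. As $c\ge4$ and $|2q_+-q|\le1.24t^2$, exactly the two constraints with $\tau=-\sigma$ are selected. This proves the claim.

By (4.4), $t_{k+1}^{-2}-t_k^{-2}\in[4,13]$, so $t_k^2=\Theta(1/k)$. Finally, (4.3) gives $\|x_k\|=\Theta(t_k)$ and $f(x_k)=\Theta(t_k^2)$. □

The behavior observed in [12] is explained by a different condition. Let $I(\bar x)$ be the active set, and put $X_I=\{z\in X:g_I(z)=0\}$. We say that the *error bound holds on every face* if there is $\beta>0$ such that

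$$\operatorname{dist}(x,X_I)\le\beta\big(\|g_I(x)\|+f(x)\big)\quad\text{for all }I\subseteq I(\bar x)\text{ and all $x$ near }\bar x. \tag{4.5}$$

For (4.2) this fails along the $t$-axis, with $I$ the full index set.

**Theorem 4.2.** *Let $g$ be $C^{1,1}$ near $\bar x$, assume (4.5), and let $0<\underline v\le v_k\le\bar v<\infty$. For all $(x_0,d_{-1})$ near $(\bar x,0)$, Algorithm 1.1 converges R-linearly to a solution of (4.1).*

*Proof.* Near $\bar x$, let $B\ge1$ bound $\|g'\|$ and let $L$ be a Lipschitz constant of $g'$. Put
$$\omega_k=f(x_k)+\|d_{k-1}\|,\qquad\rho_k=\|g_{I_k}(x_k)+g'_{I_k}(x_k)d_k\|,$$
$$c=\max\{1,\beta(\sqrt m+1)\},\qquad\Lambda=5Bc .$$
If $\omega_0=0$, the sequence is constant, so assume $\omega_0>0$.

One of the $m+1$ intervals $(\Lambda^j\omega_0,\Lambda^{j+1}\omega_0]$, $0\le j\le m$, contains none of the numbers $-g_i(x_0)$. Call it $(T,\Lambda T]$, and let $I=\{i:-g_i(x_0)\le T\}$. For initial pairs close to $(\bar x,0)$ we have $I\subseteq I(\bar x)$. Since $|g_i(x_0)|\le T$ on $I$, (4.5) provides $z\in X_I$ with $\|x_0-z\|\le cT$.

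Fix an integer $N$, to be chosen below, and take $\omega_0$ so small that $4(N+1)\bar vL^2c^2\Lambda^{2m}\omega_0^2\le1$. We claim that, for $0\le k\le N+1$,

$$\|x_k-z\|^2+\sum_{l=0}^{k-1}\big(\|d_l\|^2+\underline v\rho_l^2\big)\le c^2T^2+4k\bar vL^2c^4T^4\le2c^2T^2. \tag{4.6}$$

This holds for $k=0$. Suppose that it holds for some $k\le N$. Then $\|x_k-x_0\|\le3cT$ and $\|d_{k-1}\|\le2cT$. For $i\notin I$ it follows that
$$g_i(x_k)+g_i'(x_k)d_{k-1}<-\Lambda T+5BcT=0 .$$
Hence $I_k\subseteq I$, and so $g_{I_k}(z)=0$. Comparing $d_k$ with $z-x_k$ in the strongly convex problem that defines $d_k$, we obtain
$$v_k\rho_k^2+\|d_k\|^2+\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\tfrac14v_kL^2\|x_k-z\|^4 .$$
As $\|x_k-z\|\le2cT$, this proves (4.6) for $k+1$.

For $i\notin I_k$ we have $g_i(x_k)\le-g_i'(x_k)d_{k-1}$. Therefore
$$f(x_k)\le\rho_k+B\|d_k\|+B\|d_{k-1}\| .$$
With (4.6) and $T\le\Lambda^m\omega_0$, this gives $\sum_{k=1}^N\omega_k^2\le c'\omega_0^2$, where $c'$ depends neither on $N$ nor on the initial pair. Choose $N\ge4c'$. Then $\omega_k\le\omega_0/2$ for some $1\le k\le N$, and until that time the iterates stay within $3c\Lambda^m\omega_0$ of $x_0$.

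Repeat the argument from $(x_k,d_{k-1})$. The bounds on the successive displacements form a geometric series. The argument thus remains applicable if the initial pair is close enough to $(\bar x,0)$, and the iterates converge to some $x^*\in X$ with $\|x_k-x^*\|=O(2^{-k/N})$. □

**Remark 4.1.** Condition (4.5) holds for affine $g$, by Hoffman's bound [11], and when the active gradients are linearly independent. It also holds at an isolated solution satisfying (2.1), since then every $X_I$ is locally $\{\bar x\}$. The last case covers the sensor network system [12, (4.15)] whenever the non-edge constraints are inactive and the Jacobian of the distance equations has full column rank at the true positions.

We return to fast convergence. For (4.1), Step 1 of Algorithm 3.1 chooses a largest index set $I$ that contains the violated constraints and satisfies $\|g_I(x_k)\|^2\le r_k$. System (3.1) becomes

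$$\big(g_I'(x_k)^\top g_I'(x_k)+r_kI_n\big)d_k=-g_I'(x_k)^\top g_I(x_k), \tag{4.7}$$

where $I_n$ is the identity matrix. This is the system of Algorithm 1.1 with another index set and with $v_k=1/r_k$. Theorem 3.2 now reads as follows.

**Corollary 4.3.** *Let $g$ be $C^{1,1}$ near $\bar x$ and assume (2.1). From all points near $\bar x$, Algorithm 3.1 with the recovery map of Lemma 2.4(i) stops at a solution of (4.1) or converges Q-quadratically to one. From some iteration on, every step is the solution of (4.7).*

The Robinson condition implies quasi-regularity [12, Proposition 4.2], so the corollary applies in particular to (4.2).

The rate becomes uniform in the starting point if the stepsize is chosen along the Levenberg–Marquardt curve, in the spirit of Moré [18].

**Algorithm 4.1.** Choose $x_0$ and a fixed number $M$. At iteration $k$, put $r_k=f(x_k)$ and $I=\{i:g_i(x_k)\ge-M^2r_k\}$. For $v>0$, let $d(v)$ minimize $v\|g_I(x_k)+g_I'(x_k)d\|^2+\|d\|^2$. Extend $d(\cdot)$ continuously to $[0,\infty]$, and put $\rho(v)=\|g_I(x_k)+g_I'(x_k)d(v)\|$. Let $v_k$ be the largest $v\in[0,\infty]$ with

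$$\|d(v)\|\le M\big(r_k-2\rho(v)-M^3r_k^2\big), \tag{4.8}$$

and set $x_{k+1}=x_k+d(v_k)$. If there is no such $v$, take the recovery step of Lemma 2.4(i).

After one singular value decomposition of $g_I'(x_k)$, condition (4.8) is an explicit inequality in one variable. It requires no further evaluation of $g$.

**Theorem 4.4.** *Near $\bar x$, let (2.1) hold, let $\|g'\|\le B$, and let $g'$ be $L$-Lipschitz. Fix $M\ge\max\{1,8\beta,B,L\}$. There is a neighborhood of $\bar x$ from which Algorithm 4.1 stops at or converges to a solution, with $r_{k+1}\le r_k/2$ for all $k$ and*

$$r_{k+1}\le4M^3r_k^2 \tag{4.9}$$

*for all but at most $N:=m\big(5+\log_2(\sqrt m\,M^2)\big)$ indices $k$. For $0<\epsilon<1/2$, it reaches $r_k\le\epsilon$ within $N+\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations.*

*Proof.* If $v$ satisfies (4.8), then $\|d(v)\|\le Mr_k$. Since $B\le M$, the constraints outside $I$ remain satisfied, and

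$$f(x_k+d(v))\le\rho(v)+\tfrac12M^3r_k^2. \tag{4.10}$$

Thus (4.8) implies (2.2). A recovery step has length at most $2\beta r_k\le Mr_k/4$. Hence the sequence is safeguarded and $M$ never changes, so (2.3) holds for every $k$. Let $x^*$ be the limit or last point.

Fix $k$, and put $u=x^*-x_k$ and $s_k=\max_{i\in I}|g_i(x^*)|$. Since $\|u\|\le Mr_k$,
$$\eta:=\|g_I(x_k)+g_I'(x_k)u\|\le\sqrt m\,s_k+\tfrac12M^3r_k^2 .$$
There is $v$ with $\|d(v)\|\le\|u\|$ and $\rho(v)\le\eta$. Indeed, if $\|d(\infty)\|\le\|u\|$, take $v=\infty$. Otherwise choose $v$ with $\|d(v)\|=\|u\|$ and use the minimality of $d(v)$.

Suppose that $r_{k+1}\ge2\eta+M^3r_k^2$. By the first inequality of (2.3), this $v$ satisfies (4.8), so $v_k\ge v$. As $\rho$ is nonincreasing, (4.10) gives $r_{k+1}\le\eta+\frac12M^3r_k^2$, a contradiction. Therefore
$$r_{k+1}<2\sqrt m\,s_k+2M^3r_k^2 .$$

If (4.9) fails at $k$, it follows that $r_{k+1}<4\sqrt m\,s_k$. Assign $k$ to an index $i\in I$ attaining $s_k$. The definition of $I$ gives $|g_i(x^*)|\le M^2r_k+BMr_k\le2M^2r_k$. If $k<l$ are assigned to the same index $i$, then
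$$\frac{|g_i(x^*)|}{2M^2}\le r_l\le2^{-(l-k-1)}r_{k+1}<2^{-(l-k-1)}\,4\sqrt m\,|g_i(x^*)| .$$
Hence $l-k+1<5+\log_2(\sqrt m\,M^2)$. Summing over $i$ bounds the number of failures by $N$.

Finally, shrink the neighborhood so that $4M^3r_0\le1/2$. The quantity $4M^3r_k$ never increases, and whenever (4.9) holds its next value is at most its square. The iteration bound follows. □

We close with the complementarity system

$$E(x)=0,\qquad G(x)\ge0,\qquad H(x)\ge0,\qquad G_i(x)H_i(x)=0\ \ \text{for all }i, \tag{4.11}$$

which includes the Karush–Kuhn–Tucker systems of nonlinear programs and of generalized Nash problems. It has the form (1.2) with $F=(E,G,H)$. The set $C$ is a finite union of polyhedral cones, one for each choice of $G_i=0$ or $H_i=0$ in every pair. It is stratified by the sign patterns of the coordinates, and Step 1 of Algorithm 3.1 is again a sorting operation.

**Corollary 4.5.** *Let $F$ be $C^{1,1}$ near a solution $\bar x$ of (4.11). The conclusions of Theorem 3.2 hold in each of the following cases.*

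(i) *The error bound holds for each of the cones that contain $F(\bar x)$, and recovery applies Lemma 2.4(i) to a cone nearest to $F(x)$.*

(ii) *The error bound holds for (4.11) itself, and recovery is that of Lemma 2.4(ii).*

*Proof.* For $x$ near $\bar x$, a cone nearest to $F(x)$ contains $F(\bar x)$. The residual for that cone equals $f$ at $x$ and is at least $f$ everywhere. In case (i) we therefore obtain both (2.1) and a recovery map. Case (ii) is immediate from Lemma 2.4(ii). □

**Remark 4.2.** The assumption in (i) is a piecewise error bound, of the kind under which the LP-Newton method is known to converge quadratically [9]. Here no linear or quadratic program is solved at any iteration. In case (ii) the assumption is weaker and the recovery step is combinatorial, but it is needed only finitely many times.
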